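\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}

\title{Inverting random functions: sharp sample sizes for discrete MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Sz\'ekely showed that parametric maximum likelihood estimation
(MLE) recovers a discrete parameter, with probability $1-\epsilon$, from
$O(m/(\epsilon d^4))$ samples. Here $m$ is the support size of the generating
distribution and $d$ is its variational distance from the alternatives. In
Section~\ref{three} we prove that
$d^{-2}\bigl((1+\sqrt{2/\pi})\sqrt m+\sqrt{8\log(1/\epsilon)}\bigr)^2$
samples always suffice. Both constants are best possible. In
Section~\ref{four} we determine the worst-case number of samples up to a
factor $1+o(1)$, as $d\to0$ and $m+\log(1/\epsilon)\to\infty$ at arbitrary
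rates. In Section~\ref{five} we give matching bounds for an individual
generating distribution, in which $m$ no longer appears, and an application
to phylogenetic trees.
\end{abstract}

\maketitle

\section{Review of parametric random functions}

We work in the setting of Steel and Sz\'ekely \cite{inv1,inv2,inv3}, and begin
with the definitions that we need.

Let $A$ and $U$ be finite sets, and let each $a\in A$ carry a non-empty set
$\Theta(a)$ of nuisance parameters. A {\em parametric random function} $\Xi$
attaches a $U$-valued random variable $\xi_{(a,\theta)}$ to each pair with
$\theta\in\Theta(a)$. It is {\em non-parametric} if every $\Theta(a)$ is a
singleton. We see $k$ independent copies of $\xi_{(a,\theta)}$ and wish to
recover $a$. In the motivating example from phylogenetics, $a$ is a tree,
$\theta$ lists its branch lengths, and $k$ is the sequence length.

{\em Maximum likelihood estimation} (MLE) selects an element of $A$ whose
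parameters can match or exceed the likelihood of every pair, with ties broken
at random. As in \cite{inv3}, $[R^{(k)}]'_{(a,\theta)}$ is the probability that
it returns $a$; otherwise we say that MLE {\em fails}. Only two properties
will be used.
\begin{itemize}
\item[($M_1$)] If MLE fails, then some $(b,\theta')$ with $b\ne a$ has
likelihood at least that of $(a,\theta)$.
\item[($M_2$)] If $\Theta(a)=\{\theta\}$ and some pair has strictly larger
likelihood than $(a,\theta)$, then MLE fails.
\end{itemize}

For distributions $p,q$ on $U$ write $d(p,q)=\sum_u|p_u-q_u|$ for the
{\em variational distance} and $d_{KL}(p,q)=\sum_up_u\log(p_u/q_u)$ for the
Kullback--Leibler distance. Logarithms are natural. Throughout, $p$ is the
distribution of $\xi_{(a,\theta)}$, $U^+$ is its support, and $d_{(a,\theta)}$
is the infimum of $d(p,q)$ over the distributions $q$ of the variables
$\xi_{(b,\theta')}$ with $b\neq a$. We let $N_u$ count the samples equal to
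$u$, and put
\[
\hat p_u=N_u/k,\qquad \lambda_u=kp_u,\qquad K=d_{KL}(\hat p,p),\qquad
\kappa=\sqrt{2/\pi}=0.7978\ldots
\]
The log-likelihood of $q$ exceeds that of $p$ by $k(K-d_{KL}(\hat p,q))$.

Suppose that $|U^+|\le m$ and $d_{(a,\theta)}\ge d>0$. The main theorem of
\cite{inv3} (Theorem 3.3) states that
$[R^{(k)}]'_{(a,\theta)}\geq1-\epsilon$ once
\begin{equation}\label{old}
k\ge\frac{2}{(2-\sqrt3)^2}\cdot\frac{m}{\epsilon d^4}.
\end{equation}
This removed the dependence on the smallest positive $p_u$ that was present in
\cite{inv2}. The authors showed that linear growth in $m$ is needed, and
suggested that the exponent of $d$ might be lowered.

The correct order of magnitude can now be read off from work on the
concentration of $K$. By ($M_1$), the triangle inequality and Pinsker's
inequality, failure implies
\begin{equation}\label{basic}
d\le d(\hat p,p)+\sqrt{2K}\le2\sqrt{2K}.
\end{equation}
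Following Mardia et al.\ \cite{mardia}, Agrawal \cite{agr1} proved that
$\EE e^{tkK}\le(1-t)^{-(m-1)}$ for $0\le t<1$. Guo and Richardson \cite{guo}
refined this, and centered versions are in \cite{agr2,bhatt}. Taking $t=1/2$
shows that $16(m\log2+\log(1/\epsilon))/d^2$ samples suffice. For fixed
$\epsilon$ and large $m$, Agrawal's bound and the first inequality of
(\ref{basic}) give $((1+\sqrt2)^2+o(1))m/d^2$. We therefore claim no novelty
for the order $(m+\log(1/\epsilon))/d^2$. General likelihood ratio
inequalities such as those of \cite{wong} also give rates, but not sharp
constants. A sharp constant is known for the {\em unconstrained} estimator:
for fixed $m$ and $k\to\infty$, the largest value of $\EE\,d(\hat p,p)$ is
asymptotic to $\kappa\sqrt{(m-1)/k}$ \cite{han,kamath}. That result does not
cover MLE in an arbitrary model, which may prefer a distribution much farther
from $p$ than $\hat p$ is.

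Our aim is to find how many samples MLE really needs. Section~\ref{two}
collects estimates for Poisson variables. In Section~\ref{three} we show
(Theorem~\ref{main}) that (\ref{old}) can be replaced, for all $m$, $d$ and
$\epsilon$, by
\begin{equation}\label{new}
k\ge\frac1{d^2}\Bigl((1+\kappa)\sqrt m+\sqrt{8\log(1/\epsilon)}\Bigr)^2.
\end{equation}
Neither $1+\kappa$ nor $8$ can be lowered, even if the other is raised. In
Section~\ref{four} we show (Theorem~\ref{exact}) that the worst-case number of
samples is asymptotic to $md^{-2}\Psi(m^{-1}\log(1/\epsilon))^2$ for an
explicit function $\Psi$. The lower bound also settles, in the negative, a
question from \cite{inv3} about the non-parametric setting. In
Section~\ref{five} we fix $p$ and determine the worst-case probability of
failure up to absolute constants (Theorem~\ref{each}). The resulting sample
size can be smaller than $m/d^2$ by an arbitrarily large factor.

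\section{Estimates in the Poisson setting}\label{two}

Let $P_\lambda$ denote a Poisson variable of mean $\lambda>0$, and let
$\ell(x,y)=x\log(x/y)-x+y$, with $0\log0=0$. The function $\ell$ is convex in
$x$, and $kK=\sum_{u\in U^+}\ell(N_u,\lambda_u)$. We recall the elementary
inequality behind Kemperman's proof \cite{kemp} of Pinsker's inequality:
\begin{equation}\label{kem}
\ell(x,y)\ge\frac{3(x-y)^2}{2(x+2y)}.
\end{equation}

The first lemma removes the dependence between the counts. For linear $f_u$ it
is the familiar comparison of generating functions.

\begin{lemma}\label{poisson}
If $f_u$, $u\in U^+$, are convex functions on the non-negative integers, then
\[
\EE\exp\Bigl(\sum_{u\in U^+}f_u(N_u)\Bigr)\le
\prod_{u\in U^+}\EE\exp f_u(P_{\lambda_u}).
\]
Moreover, $\EE|N_u-x|\le\EE|P_{\lambda_u}-x|$ for all real $x$.
\end{lemma}

\begin{proof}
The vector $(N_u)$ is a sum of $k$ independent random unit vectors. A vector of
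independent Poisson variables with means $\lambda_u$ is a sum of $k$
independent vectors, each having independent Poisson coordinates with means
$p_u$. We exchange the summands one at a time. Condition on the sum $(n_u)$ of
the other $k-1$ summands, and put $x_u=\exp(f_u(n_u+1)-f_u(n_u))$. Adding the
unit vector multiplies $\exp\sum f_u(n_u)$ by $\sum p_ux_u$ on average. By
convexity, $f_u(n_u+j)-f_u(n_u)\ge j\log x_u$ for all integers $j\geq0$. So
adding the Poisson vector multiplies it on average by at least
\[
\prod_ue^{p_u(x_u-1)}=\exp\Bigl(\sum_up_ux_u-1\Bigr)\ge\sum_up_ux_u.
\]
This proves the first claim. For the second, take $f_u(n)=s|n-x|$ and all other
functions zero, and let $s\downarrow0$.
\end{proof}

\begin{lemma}\label{mad}
For $x\ge0$ we have
$\bigl(\EE|P_\lambda-x|\bigr)^2\le\kappa^2(\lambda+\frac14)+(x-\lambda)^2$.
\end{lemma}

\begin{proof}
Let $n=\lfloor x\rfloor$, $F=\PP[P_\lambda\le n]$ and
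$J=\lambda\PP[P_\lambda=n]$. The sum
$\sum_{j\le n}(\lambda-j)\PP[P_\lambda=j]$ telescopes to $J$, so
\begin{equation}\label{madid}
\EE|P_\lambda-x|=2J+(x-\lambda)(2F-1).
\end{equation}
Now $F$ and $1-F$ are the integrals of $e^{-y}y^n/n!$ over $(\lambda,\infty)$
and $(0,\lambda)$. Substituting $y=\lambda e^{\pm s}$ gives
\[
F=J\int_0^\infty e^{(n+1)s-\lambda(e^s-1)}\,ds,\qquad
1-F=J\int_0^\infty e^{-(n+1)s-\lambda(e^{-s}-1)}\,ds.
\]
Apply the Cauchy--Schwarz inequality, substitute $v=2\sinh(s/2)$, and use
$(1+v^2/4)^{-1/2}\ge e^{-v^2/8}$. We obtain
\[
\frac{\sqrt{F(1-F)}}{J}\ge\int_0^\infty e^{-\lambda(\cosh s-1)}\,ds
\ge\int_0^\infty e^{-(\lambda+1/4)v^2/2}\,dv
=\frac1{\kappa\sqrt{\lambda+1/4}}.
\]
Thus (\ref{madid}) is at most
$\kappa\sqrt{\lambda+1/4}\cdot2\sqrt{F(1-F)}+(x-\lambda)(2F-1)$. As
$4F(1-F)+(2F-1)^2=1$, a second use of Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{An exponential moment}

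For $0<t<1$ we shall always write $\sigma=1-t$ and $\rho=t/\sigma$. Define
\[
M_t(\lambda)=\EE e^{t\ell(P_\lambda,\lambda)},\qquad
\beta(\lambda)=\frac{1-e^{-\lambda}}{\lambda}=\int_0^1e^{-r\lambda}\,dr.
\]
The quantity $\sqrt\sigma M_t(\lambda)$ is the normalizing sum of Efron's
double Poisson family \cite{efron}, and tends to $1$ as $\lambda\to\infty$. To
bound it for all $\lambda$ we use the Mittag-Leffler function
$E_\sigma(x)=\sum_{n\ge0}x^n/\Gamma(\sigma n+1)$. For $0<\sigma<1$ and
$\mu\ge0$ it has the classical representation
\begin{equation}\label{ml}
\begin{gathered}
\sigma E_\sigma(\mu^\sigma)=e^\mu-\int_0^\infty e^{-r\mu}h(r)\,dr,\\
h(r)=\frac{\sigma\sin\pi\sigma}{2\pi r\,(\cosh(\sigma\log r)-\cos\pi\sigma)}.
\end{gathered}
\end{equation}
(See Theorem B(a) of \cite{simon}. To get this form, multiply formula (2.1)
there by $e^{-x}$, integrate over $x>\mu$, and use
$E_\sigma(x^\sigma)\sim e^x/\sigma$.)

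\begin{lemma}\label{mgf}
For $0<t<1$ and $\lambda>0$,
\begin{itemize}
\item[(i)] $\sqrt\sigma\,M_t(\lambda)\le1+\frac\rho4\beta(\sigma\lambda)
\le1+\frac\rho4$;
\item[(ii)] $\log M_t(\lambda)\le\frac\rho2
\bigl(1+\frac{7\kappa}{8\lambda+9}\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
{\em Part (i).} Put $\mu=\sigma\lambda$, $\beta=\beta(\mu)$ and
$Q_n=\sigma e^{-\mu}\mu^{\sigma n}/\Gamma(\sigma n+1)$. We first show that
\begin{equation}\label{qs}
\sum_{n\ge0}\frac{Q_n}{\sigma n+1}\le\beta,\qquad
\sum_{n\ge0}Q_n\le1-\frac\rho2Q_0\beta.
\end{equation}
The first sum equals
$\mu^{-1}e^{-\mu}\int_0^\mu\sigma E_\sigma(x^\sigma)\,dx$, and the integrand is
at most $e^x$ by (\ref{ml}). For the second, setting $\mu=0$ in (\ref{ml})
shows that $h$ has total mass $t$. The measure $h(r)\,dr$ is invariant under
$r\mapsto1/r$, so it gives mass $t/2$ to $(0,1)$. Also $h$ is non-increasing:
with $y=\sigma\log r$, its denominator has derivative
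\[
2\pi(\cosh y+\sigma\sinh y-\cos\pi\sigma)
\ge2\pi\bigl(\sqrt{1-\sigma^2}-\cos\pi\sigma\bigr)\ge0,
\]
where for $\sigma\le1/2$ we use $\sin\pi\sigma\ge\sigma$. Chebyshev's integral
inequality now gives $\int_0^1e^{-r\mu}h(r)\,dr\ge t\beta/2$. Since
$te^{-\mu}=\rho Q_0$, this proves (\ref{qs}).

Next let $w(x)=x^xe^{-x}/\Gamma(x+1)$, with $w(0)=1$. Then
$\PP[P_\lambda=n]=w(n)e^{-\ell(n,\lambda)}$ and
$Q_n=\sigma w(\sigma n)e^{-\sigma\ell(n,\lambda)}$, so
\begin{equation}\label{msum}
M_t(\lambda)=\sum_nw(n)e^{-\sigma\ell(n,\lambda)}
=\sum_nQ_n\frac{w(n)}{\sigma w(\sigma n)}.
\end{equation}
The standard bound $(\Gamma'/\Gamma)(x+1)\ge\log(x+\frac12)$ gives
$(\log w)'(x)\le-\log(1+\frac1{2x})\le-\frac2{4x+1}$. Integrating from
$\sigma n$ to $n$,
\[
\frac{w(n)}{\sqrt\sigma\,w(\sigma n)}\le
\sqrt{\frac{4\sigma n+1}{\sigma(4n+1)}}=\sqrt{1+\frac\rho{4n+1}}
\le1+\frac\rho{2(4n+1)}.
\]
For $n\ge1$ we have $\frac1{4n+1}\le\frac25\cdot\frac1{\sigma n+1}$. Hence
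(\ref{qs}) and (\ref{msum}) yield
\[
\sqrt\sigma\,M_t(\lambda)
\le1+\frac\rho2\Bigl(-Q_0\beta+Q_0+\frac25(\beta-Q_0)\Bigr)
=1+\frac\rho2\Bigl(\frac25\beta+Q_0\Bigl(\frac35-\beta\Bigr)\Bigr).
\]
By Jensen's inequality $Q_0\le e^{-\mu}\le\beta^2$, and
$\beta(\frac35-\beta)\le\frac9{100}$. So
$Q_0(\frac35-\beta)\le\frac9{100}\beta$, and (i) follows.

{\em Part (ii).} As $x\beta(x)$ increases with $x$, we have
$\beta(\lambda)\ge\sigma\beta(\mu)\ge\beta(\mu)-t$. The trapezoid bound for the
convex function $1/x$ gives $\log(1+\rho)\le(\rho+t)/2=\rho-\rho t/2$. Since
$1/\sigma=1+\rho$, part (i) implies
\[
\log M_t(\lambda)\le\frac12\log(1+\rho)+\frac\rho4(\beta(\lambda)+t)
\le\frac\rho2\Bigl(1+\frac{\beta(\lambda)}2\Bigr).
\]
Finally, $\frac32\lambda-\frac18\lambda^3\le2$ for $\lambda>0$, so
\[
(9-3\lambda)e^\lambda=\sum_{j\ge0}(9-3j)\frac{\lambda^j}{j!}
\le9+6\lambda+\frac32\lambda^2-\frac18\lambda^4\le9+8\lambda.
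\]
This rearranges to $\beta(\lambda)\le11/(8\lambda+9)$, and $11/2<7\kappa$.
\end{proof}

\section{The parametric setting: an explicit bound with optimal constants}
\label{three}

We return to MLE. Once the order of magnitude is known, the bound (\ref{old})
leaves three questions.
\begin{itemize}
\item[Q1] What are the best constants in a bound on $k$ that holds for all $m$,
$d$ and $\epsilon$?
\item[Q2] How do $m$ and $\epsilon$ interact in the exact worst case?
\item[Q3] What should replace $|U^+|$ when $p$ is far from uniform?
\end{itemize}
They are answered by Theorems~\ref{main}, \ref{exact} and \ref{each},
respectively.

For Q1, the first inequality of (\ref{basic}) is already too weak. For example,
if $p$ is uniform, $m$ is large and $k=3m/2$, then $d(\hat p,p)+\sqrt{2K}$ is
close to $1.90\sqrt{m/k}$, whereas $1+\kappa<1.80$. We recover the loss by
comparing $\hat p$ with slightly inflated copies of $p$ and $q$.

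\begin{lemma}\label{inflate}
If $d_{KL}(\hat p,q)\le K$, then for every $\delta\ge0$,
\[
(1+\delta)\,d(p,q)\le\sum_u|\hat p_u-(1+\delta)p_u|
+\sqrt{(1+\tfrac23\delta)(2K+\delta^2)}.
\]
\end{lemma}

\begin{proof}
Let $\nu=1+\delta$. We have
\[
\sum_u\ell(\hat p_u,\nu q_u)=d_{KL}(\hat p,q)+\delta-\log(1+\delta)
\le K+\delta^2/2.
\]
By (\ref{kem}) and Cauchy--Schwarz,
$\bigl(\sum_u|\hat p_u-\nu q_u|\bigr)^2\le\frac23(1+2\nu)(K+\delta^2/2)$. Now
apply the triangle inequality to $\nu p$, $\hat p$ and $\nu q$.
\end{proof}

\begin{theorem}\label{main}
Let $\Xi$ be a parametric random function, let $|U^+|\le m$ and
$d_{(a,\theta)}\ge d>0$, and let $0<\epsilon<1$. If
\[
k\ge\frac1{d^2}
\Bigl(\bigl(1+\sqrt{2/\pi}\bigr)\sqrt m+\sqrt{8\log(1/\epsilon)}\Bigr)^2,
\]
then $[R^{(k)}]'_{(a,\theta)}\ge1-\epsilon$. More generally, let $D$ be the
supremum of $d(p,q)$ over all distributions $q$ whose likelihood is at least
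that of $p$. Then for all $k\geq1$ and $y>0$,
\begin{equation}\label{tail}
\PP\bigl[\sqrt k\,D\ge(1+\kappa)\sqrt m+y\bigr]\le e^{-y^2/8}.
\end{equation}
\end{theorem}

\begin{proof}
By ($M_1$), failure implies $D\ge d$, so it is enough to prove (\ref{tail}). We
may assume $m=|U^+|$, and all sums below are over $U^+$. Set
\begin{gather*}
\delta=\frac{\kappa m}k,\qquad \eta=\sqrt{1+\tfrac23\delta},\qquad
\Lambda=\sum_u\frac{7\kappa}{8\lambda_u+9},\\
X=\frac1{\sqrt k}\sum_u|N_u-(1+\delta)\lambda_u|,\qquad
Y=\sqrt{2kK+k\delta^2}.
\end{gather*}
Lemma~\ref{inflate} says that
\begin{equation}\label{split}
(1+\delta)\sqrt k\,D\le X+\eta Y.
\end{equation}
The term $\Lambda$ measures the effect of elements with small expected counts.
It will raise our bound on $Y$ and lower our bound on $X$, and the two effects
will cancel.

{\em The variable $Y$.} Let $y_0=(m+\Lambda+\kappa m\delta)^{1/2}$. Note that
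$k\delta^2=\kappa m\delta$ and $t\le\rho$. Lemmas~\ref{poisson} and
\ref{mgf}(ii) therefore give $\log\EE e^{tY^2/2}\le\rho y_0^2/2$ for $0<t<1$.
Given $s>0$, choose $t$ so that $\rho=s/y_0$. From
$sY\le tY^2/2+s^2/(2t)$ and $1/t=1+1/\rho$ we get
\begin{equation}\label{ymgf}
\EE e^{s(Y-y_0)}\le e^{s^2/2}.
\end{equation}

{\em The variable $X$.} Changing one sample changes $X$ by at most $2/\sqrt k$.
The bounded differences inequality \cite{mcd}, in its exponential moment form,
gives
\begin{equation}\label{xmgf}
\EE e^{s(X-\EE X)}\le e^{s^2/2}.
\end{equation}
By Lemmas~\ref{poisson} and \ref{mad},
\begin{align*}
\bigl(\EE|N_u-(1+\delta)\lambda_u|\bigr)^2
&\le\kappa^2\Bigl(\lambda_u+\frac14\Bigr)+\delta^2\lambda_u^2\\
&\le\kappa\Bigl(\lambda_u+\frac98\Bigr)\cdot
\Bigl(\kappa-\frac{7\kappa}{8\lambda_u+9}+\frac{\delta^2\lambda_u}\kappa\Bigr).
\end{align*}
Take square roots, sum over $u$, and apply Cauchy--Schwarz. As
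$\sum\lambda_u=k$,
\[
\EE X\le\sqrt{\kappa+\tfrac98\delta}\,\sqrt{\kappa m-\Lambda+m\delta}.
\]

{\em Combining the two.} One more application of Cauchy--Schwarz eliminates
$\Lambda$:
\[
\EE X+\eta y_0\le\sqrt{1+\kappa+\tfrac{43}{24}\delta}\,
\sqrt{(1+\kappa)(1+\delta)m}\le(1+\kappa)(1+\delta)\sqrt m,
\]
because $\frac98+\frac23=\frac{43}{24}=1.7916\ldots<1+\kappa$. Together with
(\ref{split}) this gives
\[
W:=\sqrt k\,D-(1+\kappa)\sqrt m
\le\frac1{1+\delta}(X-\EE X)+\frac\eta{1+\delta}(Y-y_0).
\]
Both coefficients on the right lie in $(0,1]$. So (\ref{ymgf}), (\ref{xmgf})
and Cauchy--Schwarz give $\EE e^{sW}\le e^{2s^2}$ for all $s>0$. Markov's
inequality with $s=y/4$ proves (\ref{tail}).
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item For $m=16$, $d=0.01$ and $\epsilon=0.05$, the bound (\ref{old}) asks for
about $8.9\times10^{11}$ samples, and Theorem~\ref{main} for about
$1.5\times10^6$.
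\item Letting $s\downarrow0$ in the last step gives
$\EE D\le(1+\kappa)\sqrt{m/k}$. This bounds the expected variational error of
the maximum likelihood distribution in every model that contains $p$.
\end{itemize}

\section{The exact number of samples in the worst case}\label{four}

Let $k^*(m,d,\epsilon)$ be the least positive integer such that
$[R^{(k)}]'_{(a,\theta)}\ge1-\epsilon$ holds for all $k\ge k^*(m,d,\epsilon)$,
all $\Xi$, and all $(a,\theta)$ with $|U^+|\le m$ and $d_{(a,\theta)}\ge d$.
Let $Z$ be a standard normal variable with distribution function $\Phi$. For
$\tau\ge0$ define
\begin{equation}\label{psi}
\Psi(\tau)=\sup\bigl\{\EE|V|+\sqrt{\EE V^2}:\ d_{KL}(V,Z)\le\tau\bigr\},
\end{equation}
where $V$ ranges over real random variables and $d_{KL}$ is applied to their
laws.

This function has an explicit parametrization. For $z\ge0$ put
\begin{equation}\label{param}
\alpha_1=z+\frac{\Phi'(z)}{\Phi(z)},\quad \alpha_2=\sqrt{1+z\alpha_1},\quad
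t=\frac z{z+\alpha_2},\quad\sigma=1-t,\quad\gamma=z\sqrt\sigma.
\end{equation}
Note that $t<1/2$. Completing the square shows that, for $v\ge0$,
\[
H(v):=\log\EE\exp\bigl(tZ^2/2+\sqrt{\sigma v}\,|Z|\bigr)
=-\tfrac12\log\sigma+\tfrac v2+\log\bigl(2\Phi(\sqrt v)\bigr).
\]
Since $\log\Phi$ is increasing and concave, $H$ is concave. Set
\[
x_z=(\alpha_1+\alpha_2)/\sqrt\sigma,\qquad
\tau_z=z(\alpha_1+\alpha_2/2)-H(z^2),
\]
and let $V_z$ have density $\exp(ty^2/2+\gamma|y|-H(z^2))$ with respect to the
law of $Z$.

\begin{lemma}\label{psilem}
Every $\tau\ge0$ equals $\tau_z$ for some $z\ge0$. We have
$d_{KL}(V_z,Z)=\tau_z$ and
\[
\Psi(\tau_z)=x_z=\EE|V_z|+\sqrt{\EE V_z^2}.
\]
The function $\Psi$ is continuous, $\Psi(0)=1+\kappa$, and
$\Psi(\tau)\sim\sqrt{8\tau}$ as $\tau\to\infty$.
\end{lemma}

\begin{proof}
For $z=0$ we have $\tau_0=0$, $V_0$ is standard normal, and
$\Psi(0)=x_0=1+\kappa$. Let $z>0$. The law of $\sqrt\sigma|V_z|$ is that of
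$z+Z$ conditioned to be positive, which has first two moments $\alpha_1$ and
$\alpha_2^2$. Hence $\EE|V_z|=\alpha_1/\sqrt\sigma$ and
$\sqrt{\EE V_z^2}=\alpha_2/\sqrt\sigma=\gamma/t$, and so
\begin{equation}\label{dual}
d_{KL}(V_z,Z)=\gamma x_z-\frac{\gamma^2}{2t}-H(z^2)=\tau_z.
\end{equation}
Suppose $d_{KL}(V,Z)\le\tau_z$. The Gibbs inequality
$\EE f(V)\le d_{KL}(V,Z)+\log\EE e^{f(Z)}$ gives
\begin{align*}
\gamma\bigl(\EE|V|+\sqrt{\EE V^2}\bigr)
&\le\EE\bigl[\gamma|V|+tV^2/2\bigr]+\frac{\gamma^2}{2t}\\
&\le\tau_z+H(z^2)+\frac{\gamma^2}{2t}=\gamma x_z.
\end{align*}
Thus $\Psi(\tau_z)=x_z$. Both $\tau_z$ and $x_z$ are continuous in $z$, with
$\tau_z\sim z^2$ and $x_z\sim\sqrt8\,z$ as $z\to\infty$. It follows that
$\tau_z$ takes every non-negative value and that $\Psi(\tau)\sim\sqrt{8\tau}$.
Finally, $\Psi$ is non-decreasing with range $[1+\kappa,\infty)$, so it is
continuous.
\end{proof}

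The next lemma shows that small expected counts, for which the normal
approximation is invalid, do not affect the worst case.

\begin{lemma}\label{tangent}
Fix $z>0$, use the notation (\ref{param}), and let $L$ be the tangent line to
$H$ at $z^2$. For $s,\lambda>0$ put
\[
g_{s,\lambda}(n)=t\ell(n,\lambda)+s|n-\lambda|,\qquad
g=g_{s,\lambda}(P_\lambda),\qquad v=s^2\lambda/\sigma.
\]
Then $L(0)\geq 0$, and the following hold as $s\to0$.
\begin{itemize}
\item[(i)] If $v$ stays bounded, so does $\EE e^{2g}$. If
$v\to v_0\in(0,\infty)$, then $\log\EE e^g\to H(v_0)$.
\item[(ii)] $\log\EE e^g\le L(v)+o(1)$, uniformly in $\lambda>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Concavity of $\log\Phi$ gives $z\Phi'(z)/\Phi(z)\le\log(2\Phi(z))$. Also
$\rho=z/\alpha_2\le\min\{1,z\}$. As $\Phi$ is concave on $[0,1]$ and
$2\Phi(1)>25/16$, we have
$(1+\rho/4)^2\le1+9\rho/16\le2\Phi(\rho)\le2\Phi(z)$. Therefore
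\[
L(0)+\frac12\log\sigma=\log(2\Phi(z))-\frac{z\Phi'(z)}{2\Phi(z)}
\ge\frac12\log(2\Phi(z))\ge\log\Bigl(1+\frac\rho4\Bigr).
\]
By Lemma~\ref{mgf}(i), then,
\begin{equation}\label{intercept}
L(0)\ge\log M_t(\lambda)\ge0\quad\text{for all }\lambda>0.
\end{equation}

{\em Part (i).} For real $r$, the first equality in (\ref{msum}) gives
\[
\EE e^{t\ell(P_\lambda,\lambda)+r(P_\lambda-\lambda)}
=\exp\bigl(\sigma\lambda(e^{r/\sigma}-1-r/\sigma)\bigr)\,
M_t(\lambda e^{r/\sigma}).
\]
Add the cases $r=\pm s$ and use Lemma~\ref{mgf}(i). Uniformly in $\lambda$,
\begin{equation}\label{crude}
\log\EE e^g\le O(1)+(1+o(1))\,v/2.
\end{equation}
Since $2t<1$, the same argument applies with $(2t,2s)$ in place of $(t,s)$, and
it bounds $\EE e^{2g}$ when $v$ is bounded. If $v\to v_0\in(0,\infty)$, then
$\lambda\to\infty$. Hence $Y=(P_\lambda-\lambda)/\sqrt\lambda$ tends to $Z$ in
law, and $\ell(P_\lambda,\lambda)-Y^2/2\to0$ in probability. Uniform
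integrability gives $\log\EE e^g\to H(v_0)$.

{\em Part (ii).} It suffices to consider sequences along which $s\to0$ and
$v\to v_0\in[0,\infty]$. If $v_0=\infty$, use (\ref{crude}) and the fact that
$L$ has slope greater than $1/2$. If $0<v_0<\infty$, use part (i) and $H\le L$.
If $v_0=0$, then
\[
0\le\EE e^g-M_t(\lambda)\le\EE\bigl[s|P_\lambda-\lambda|e^g\bigr]
\le s\sqrt\lambda\,(\EE e^{2g})^{1/2}\to0,
\]
and (\ref{intercept}) applies.
\end{proof}

\begin{theorem}\label{exact}
Let $m\ge2$, $d>0$ and $0<\epsilon\le1/2$ vary in any manner such that $d\to0$
and $m+\log(1/\epsilon)\to\infty$. Then
\[
k^*(m,d,\epsilon)=(1+o(1))\,\frac m{d^2}\,
\Psi\Bigl(\frac{\log(1/\epsilon)}m\Bigr)^2.
\]
In particular, $k^*\sim(1+\kappa)^2m/d^2$ when $\log(1/\epsilon)=o(m)$, and
$k^*\sim8\log(1/\epsilon)/d^2$ when $m=o(\log(1/\epsilon))$. Hence both
constants in (\ref{new}) are best possible.
\end{theorem}

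By passing to subsequences, we may assume throughout the proof that
$m^{-1}\log(1/\epsilon)\to\tau\in[0,\infty]$. If $\tau<\infty$, then
$m\to\infty$.

\begin{proof}[Proof of the upper bound]
For $\tau=0$ and $\tau=\infty$ this follows from Theorem~\ref{main} and
Lemma~\ref{psilem}. Otherwise write $\tau=\tau_z$ with $z>0$, fix $x>x_z$, and
take any $k\ge x^2m/d^2$. Let $s=\gamma\sqrt{m/k}$. Then $s\le\gamma d/x$, so
$s\to0$ uniformly in $k$. If MLE fails, multiplying the first inequality of
(\ref{basic}) by $sk$ gives
\[
\gamma xm\le s\sum_{u\in U^+}|N_u-\lambda_u|+\gamma\sqrt m\sqrt{2kK}
\le\sum_{u\in U^+}g_{s,\lambda_u}(N_u)+\frac{\gamma^2m}{2t}.
\]
The functions $g_{s,\lambda_u}$ are convex, and the numbers
$v_u=s^2\lambda_u/\sigma$ add up to $mz^2$. Since $L$ is affine and
$L(0)\ge0$, we have $\sum_{u\in U^+}L(v_u)\le mL(z^2)=mH(z^2)$. By Markov's
inequality, Lemma~\ref{poisson}, Lemma~\ref{tangent}(ii) and (\ref{dual}), the
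logarithm of the probability of failure is at most
\[
-m\Bigl(\gamma x-\frac{\gamma^2}{2t}-H(z^2)-o(1)\Bigr)
=-m\bigl(\tau+\gamma(x-x_z)-o(1)\bigr).
\]
This is eventually less than $\log\epsilon$, uniformly in $k$ and $\Xi$.
\end{proof}

\subsection{Construction to show that the upper bound is attained}

Given $p$ and $d$, let $\Xi_{p,d}$ have $A=\{a,b\}$. The element $a$ has a
single parameter, which generates $p$. The parameters of $b$ generate all
distributions $q$ on $U$ with $d(p,q)\ge d$.

\begin{lemma}\label{worst}
Let $S\subset U$ satisfy $\hat p(S)\ge p(S)$, and suppose that
$y(1-y)\ge\omega>0$ for $p(S)\le y\le p(S)+d/2$. Then MLE fails for
$\Xi_{p,d}$ whenever
\[
2\omega K>\max\{0,\ p(S)+d/2-\hat p(S)\}^2.
\]
\end{lemma}

\begin{proof}
Let $r=p(S)+d/2$. If $\hat p(S)\ge r$, take $q=\hat p$. Otherwise obtain $q$ by
rescaling $\hat p$ on $S$ and on its complement so that $q(S)=r$. Then
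\[
d_{KL}(\hat p,q)=\int_{\hat p(S)}^r\frac{y-\hat p(S)}{y(1-y)}\,dy
\le\frac{(r-\hat p(S))^2}{2\omega}.
\]
In both cases $d(p,q)\ge d$ and $d_{KL}(\hat p,q)<K$, so ($M_2$) applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{exact}]
{\em The case $\tau<\infty$.} Fix $0<x<\Psi(\tau)$. If $\tau>0$, use
Lemma~\ref{psilem} to choose $z>0$ with $\tau_z<\tau$ and $x_z>x$. If $\tau=0$,
take $z=0$. Let $p$ be uniform on $m$ points, $k=\lceil x^2m/d^2\rceil$ and
$\lambda=k/m$. Then $\lambda\to\infty$ and $d\sqrt\lambda\to x$. We show that
eventually MLE fails for $\Xi_{p,d}$ with probability greater than $\epsilon$.

Extend the sample to an infinite i.i.d.\ sequence. Let $N'_u$ be the counts
among its first $k'$ terms, where $k'$ is an independent Poisson variable of
mean $k$. The $N'_u$ are independent copies of $P_\lambda$. Put
$Y_u=(N_u-\lambda)/\sqrt\lambda$ and $Y'_u=(N'_u-\lambda)/\sqrt\lambda$.

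We use the usual change of measure for large deviation lower bounds \cite{dz}.
Tilt the law of each $N'_u$ by a density proportional to $\exp g_{s,\lambda}$,
with $s=\gamma/\sqrt\lambda$. (For $z=0$ there is no tilt.) By
Lemma~\ref{tangent}(i) and the central limit theorem, under the tilted law the
pair $(Y'_u,g_{s,\lambda}(N'_u))$ has bounded second moments and tends in law
to $(V_z,\ tV_z^2/2+\gamma|V_z|)$. Note that $\EE V_z=0$. By the weak law of
large numbers, there is a sequence $\zeta\to0$ for which the following event
$\mathcal G$ has tilted probability tending to $1$:
\begin{itemize}
\item the empirical distribution of the $Y'_u$ is within L\'evy distance
$\zeta$ of the law of $V_z$;
\item $|m^{-1}\sum_uY'_u|\le\zeta$;
\item the density of the tilted law of $(N'_u)$, with respect to its original
law, is at most $e^{m(\tau_z+\zeta)}$.
\end{itemize}
Under the original law, therefore,
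$\PP[\mathcal G]\ge(1-o(1))e^{-m(\tau_z+\zeta)}$, and $\PP[\mathcal G]\to1$ if
$z=0$. In either case $\PP[\mathcal G]>\epsilon$ eventually.

It remains to show that MLE fails on $\mathcal G$. The differences $N'_u-N_u$
all have the same sign, and $\sum_uY_u=0$. So on $\mathcal G$,
\[
\frac1m\sum_u|Y'_u-Y_u|=\Bigl|\frac1m\sum_uY'_u\Bigr|\le\zeta.
\]
Thus the empirical distribution of the $Y_u$ also tends weakly to the law of
$V_z$, uniformly on $\mathcal G$. By Fatou's lemma and (\ref{kem}),
\begin{align*}
\sqrt\lambda\,d(\hat p,p)&=\frac1m\sum_u|Y_u|\ge\EE|V_z|-o(1),\\
2\lambda K&\ge\frac1m\sum_u\frac{Y_u^2}{1+|Y_u|/(3\sqrt\lambda)}
\ge\EE V_z^2-o(1).
\end{align*}
Let $S=\{u:Y_u>0\}$, so that $\hat p(S)-p(S)=d(\hat p,p)/2$. As $V_z$ has a
symmetric density, $p(S)\to1/2$, and we may take $\omega=1/4-o(1)$ in
Lemma~\ref{worst}. After multiplication by $4\lambda$, the condition of that
lemma follows from
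\[
\EE V_z^2-o(1)>\max\{0,\ x-\EE|V_z|+o(1)\}^2.
\]
This eventually holds because $x<x_z$.

{\em The case $\tau=\infty$.} Here two simple hypotheses are enough, and the
calculation is the classical one of Chernoff \cite{chernoff}. Fix $0<x<8$ and
let $k=\lceil x\log(1/\epsilon)/d^2\rceil$, so that $kd^2\to\infty$. Let
$p=(\frac12+\frac d4,\frac12-\frac d4)$. On the event
$k/2-\sqrt k\le N_1<k/2$, the distribution
$q=(\frac12-\frac d4,\frac12+\frac d4)$ has larger likelihood than $p$, so MLE
fails for $\Xi_{p,d}$. For a fair coin this event has probability bounded away
from zero. On it, the likelihood ratio of $p$ to the fair coin is at least
\[
\Bigl(1-\frac{d^2}4\Bigr)^{k/2}\Bigl(\frac{2-d}{2+d}\Bigr)^{\sqrt k}
=e^{-(1+o(1))kd^2/8}.
\]
So MLE fails with probability at least $\epsilon^{x/8+o(1)}$, which eventually
exceeds $\epsilon$. Since $\Psi(y)^2\sim8y$ as $y\to\infty$, the proof is
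complete.
\end{proof}

\noindent{\bf Remarks}
\begin{itemize}
\item For given $k$ the construction uses only finitely many distributions $q$,
one for each sample. Making them separate elements of $A$ shows that
Theorem~\ref{exact} is also true for non-parametric random functions. Steel and
Sz\'ekely \cite{inv3} asked whether, in that setting, $k$ can be bounded in
terms of $d$ and $\epsilon$ alone. It cannot.
\item The assumption $d\to0$ is used in both halves of the proof. We have not
determined the asymptotics of $k^*$ for fixed $d$ and growing $m$.
\end{itemize}

\section{Bounds for a given distribution}\label{five}

We now fix $p$. Let $\mathcal E_k(p,d)$ be the supremum of
$1-[R^{(k)}]'_{(a,\theta)}$ over all $\Xi$ and $(a,\theta)$ such that
$\xi_{(a,\theta)}$ has distribution $p$ and $d_{(a,\theta)}\ge d$. For the
empirical distribution $\hat p$, error bounds adapted to $p$ are given in
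\cite{cohen}. MLE behaves differently, since a single very improbable sample
can make $K$ large. Accordingly we need two quantities:
\[
m_k=\sum_u\min\{1,kp_u\},\qquad
T_k=\sum_{u:\,0<kp_u<1/e}N_u\log\frac1{ekp_u}.
\]
The first is an effective support size, and is at most $|U^+|$. The second is a
sum of $k$ i.i.d.\ non-negative variables, one for each sample. Put
\[
G_k(y)=\min\{1,e^{m_k-y}\}+\PP[T_k\ge y].
\]

\begin{theorem}\label{each}
For all $p$, $k$ and $d>0$ we have $\mathcal E_k(p,d)\le G_k(kd^2/64)$.
Conversely, there are absolute constants $c,C>0$ such that
$\mathcal E_k(p,d)\ge c\,G_k(Ckd^2)$ whenever $\max_up_u\le2/3$ and $d\le1/3$.
\end{theorem}

\begin{proof}
{\em Upper bound.} Write $kK-T_k=\sum_{u\in U^+}f_u(N_u)$. Here
$f_u(n)=\ell(n,\lambda_u)$ if $\lambda_u\ge1/e$, and
$f_u(n)=n\log n+\lambda_u$ otherwise. Each $f_u$ is convex and non-negative. In
the first case, Lemma~\ref{mgf}(i) gives
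$\EE e^{f_u(P_{\lambda_u})/2}\le5\sqrt2/4\le e^{2/e}$. In the second case,
$n^{n/2}\le n!$ gives
$\EE e^{f_u(P_{\lambda_u})/2}\le\sum_{n\geq0}\lambda_u^n\le e^{2\lambda_u}$. By
Lemma~\ref{poisson},
\[
\EE e^{(kK-T_k)/2}\le e^{2m_k}.
\]
Let $y=kd^2/64$. By (\ref{basic}), failure implies $kK\ge8y$, and hence
$T_k\ge4y$ or $kK-T_k\ge4y$. The second event has probability at most
$\min\{1,e^{2m_k-2y}\}\le\min\{1,e^{m_k-y}\}$.

{\em Lower bound.} We use $\Xi_{p,d}$. There is a set $S$ with
$1/3\le p(S)\le2/3$: take a single element of mass at least $1/3$ if there is
one, and otherwise add elements until the mass reaches $1/3$. Apply
Lemma~\ref{worst} to $S$ or to its complement, with $\omega=5/36$. It shows
that MLE fails whenever $K\ge d^2$. Since $kK\ge T_k$,
\begin{equation}\label{low1}
\mathcal E_k(p,d)\ge\PP[T_k\ge kd^2].
\end{equation}

By the same lemma, MLE also fails on the event $\hat p(S)\ge r$, where
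$r=p(S)+d/2\in[1/3,5/6]$. If the samples fell in $S$ with probability $r$, this
event would have probability at least an absolute constant $c_0>0$. (Use the
Berry--Esseen theorem for large $k$, and the bound $3^{-k}$ for the remaining
$k$.) Changing measure and applying Cauchy--Schwarz, we get
\begin{equation}\label{low2}
\mathcal E_k(p,d)\ge c_0^2\Bigl(1+\frac{d^2}{4p(S)(1-p(S))}\Bigr)^{-k}
\ge c_0^2e^{-2kd^2}.
\end{equation}

Next call $u\in U^+$ {\em active} if
$\ell(N_u,\lambda_u)\ge\min\{1,\lambda_u\}/15$. We claim that each $u$ is active
with probability at least $1/36$. With $\Delta=|N_u-\lambda_u|$, inequality
(\ref{kem}) gives $\ell(N_u,\lambda_u)\ge3\Delta^2/(6\lambda_u+2\Delta)$, and
this bound increases with $\Delta$.
\begin{itemize}
\item If $\lambda_u\le1/2$, then $\Delta\ge\lambda_u$, and $u$ is always
active.
\item If $\lambda_u>1/2$, then $v=\EE\Delta^2\ge\lambda_u/3>1/6$ and
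$\EE\Delta^4\le3v^2+v\le9v^2$. By the Paley--Zygmund inequality,
$\Delta^2\ge\lambda_u/6$ with probability at least $1/36$. When this happens
$u$ is active, because $\sqrt{\lambda_u/6}\le3\lambda_u/4$.
\end{itemize}
Let $J$ be the sum of $\min\{1,\lambda_u\}$ over the active $u$. Then
$J\le m_k$ and $\EE J\ge m_k/36$, so $\PP[J\ge m_k/72]\ge1/72$. As
$kK\ge J/15$, we conclude that
\begin{equation}\label{low3}
\mathcal E_k(p,d)\ge1/72\quad\text{if }1080\,kd^2\le m_k.
\end{equation}
If instead $1080\,kd^2>m_k$, the right side of (\ref{low2}) is at least
$c_0^2\exp(m_k-1082\,kd^2)$. Thus (\ref{low1})--(\ref{low3}) give the lower
bound with $C=1082$.
\end{proof}

For example, let $p_u$ be proportional to $2^{-u}$ on $\{1,\dots,m\}$. Uniformly
in $m$, we have $m_k\le\log_2k+O(1)$ and
\[
\EE e^{T_k/2}\le\exp\Bigl(\sum_{u:\,\lambda_u<1/e}\sqrt{\lambda_u}\Bigr)=O(1).
\]
So for $d,\epsilon\le1/2$, MLE needs only $O(d^{-2}\log(1/(d\epsilon)))$
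samples, however large $m$ is and whatever the alternatives are.

\subsection{Application of Theorem~\ref{main}}

We finish with the phylogenetic example of \cite{inv3}. Here $A$ consists of
the three binary trees on the leaves $1,2,3,4$. In the two-state symmetric
(CFN) model, one vertex receives a uniformly random sign, and the sign flips
independently along each edge $e$ with probability $\theta_e\in[0,\frac12]$. A
sample is the pattern of signs at the leaves. Suppose that the generating tree
is $12|34$, with $\theta_e\le g<\frac12$ on the pendant edges and
$\theta_e\ge f>0$ on the central edge. The parameters of the competing trees
are unrestricted.

A pattern and its negative always have equal probability. Identifying them
changes neither likelihood ratios nor variational distances, so we may take
$m=8$. To bound $d$ we use the four-point condition. The expected product
$c_{ij}$ of the signs at leaves $i$ and $j$ equals the product of
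$1-2\theta_e$ along the path between them. Hence $c_{12}c_{34}-c_{13}c_{24}$ is
at least $4f(1-f)(1-2g)^4$ for the generating tree, and is at most $0$ for the
other two trees. Passing from $p$ to $q$ changes each $c_{ij}$ by at most
$d(p,q)$, and so changes this expression by at most $4d(p,q)$. We may therefore
take $d=f(1-f)(1-2g)^4$. By Theorem~\ref{main}, MLE returns the generating tree
with probability at least $1-\epsilon$ as soon as
\[
k\ge\frac{8\bigl(1+\sqrt{2/\pi}+\sqrt{\log(1/\epsilon)}\bigr)^2}
{f^2(1-f)^2(1-2g)^8}.
\]
For trees with many leaves $m$ is exponentially large, and one should instead
exploit the structure of the model, as Roch and Sly \cite{roch} do for
discretized branch lengths.

\end{document}
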